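# Random ReLU networks in the chaotic phase are incompressible

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-correlated Gaussian weights give deep ReLU networks a chaotic phase, which has been read as a sign of high expressivity. We prove that a typical finite network in this phase cannot be replaced by a much smaller one. Fix parameters in the bounded chaotic phase with nonzero bias variance. Take standard Gaussian inputs of dimension $N$, a large width $N$, and a depth $C\log N\le L\le e^{cN}$. With high probability, if the network has $N$ outputs, then every ReLU network with fewer than $cNL$ neurons approximates it essentially no better than a constant does in mean square. The depth, wiring and weights of the approximating network are unrestricted, and the bound is optimal up to the value of $c$. For a single output, the same holds with $cNL/\log N$ neurons. In both cases, an approximating network of depth $D\le cL$ needs at least $e^{cL/D}$ neurons. In the ordered phase, by contrast, $O(N\log N)$ neurons reproduce the network on most inputs at every depth.

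## 1 Introduction

Deep ReLU networks can represent functions that shallower networks cannot represent efficiently [1, 2, 3, 4]. The known examples are built by hand, and networks with independent random weights behave very differently. They have few linear regions [5], they drive distinct inputs towards perfect correlation [6], and at constant depth they are close to low-degree polynomials [7].

Mean-field theory suggests where to look for complex functions. Refs. [8, 9] found that random networks with saturating activations can stretch curves exponentially with depth. Ref. [10] found that anti-correlated weights enrich the functions computed by ReLU networks. Singh and Sreejith [11] then showed that anti-correlating the weights entering each node gives ReLU networks a chaotic phase with bounded signals. They proposed this phase as an expressive subspace of weights.

Chaos is a statement about two fixed inputs. It does not say whether the function needs the network that computes it, since a competing network can be chosen after the weights are drawn. In this article we ask how many neurons such a competitor needs.

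Our main result is that it needs a constant fraction of them. This holds when the input and output layers are as wide as the hidden layers, the biases are nonzero, and the depth lies between logarithmic and exponential in the width. For a single output we lose one logarithm. More generally, the bound applies to all functions that are affine on convex pieces: with $N$ inputs and outputs, the number of pieces must be exponential in the total number of neurons. An elementary argument shows that the required size stops growing with depth in the ordered phase. The order-to-chaos boundary of Ref. [11] is therefore a transition in circuit size.

Several earlier works are close to this question.

- Ref. [2] obtains depth separations by counting oscillations, and Ref. [12] does so through topological entropy.
- Ref. [13] forces exponentially many linear regions at initialization with a special parametrization. Ref. [14] studies the growth of linear regions under random compositions.
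- Ref. [15] shows that random networks with sign activation become hard to learn with depth.
- Ref. [16] shows that networks with analytic activations and fixed input dimension can be strongly compressed.

A count of regions does not by itself bound the approximation error. Counting oscillations along a line also gives only about $L$ neurons against a competitor of unrestricted depth. We know of no earlier lower bound for a random deep network that matches its size against all ReLU architectures. The statement is analogous to the linear growth of complexity in random quantum circuits [17, 18], although the methods are unrelated.

Section 2 defines the model, and Section 3 states the results. Section 4 describes two properties of chaotic networks, from which Section 5 derives the lower bound. Section 6 discusses what remains open. The supporting estimates are proved in the appendices.

## 2 Signal propagation with correlated weights

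Consider a network with $N_0=d$ inputs, $L$ hidden layers of width $N$, and $N_{L+1}=m$ outputs, where $1\le d,m\le N$. A signal $s^0=x$ propagates by

$$h^l=W^ls^{l-1}+b^l,\qquad s^l=\phi(h^l),\qquad \phi(t)=\max(t,0),$$

and the network computes $F(x)=h^{L+1}(x)$. As in Ref. [11], all biases and all rows of the weight matrices are independent centered Gaussians. Each bias has variance $\sigma_b^2$, and each row of $W^l$ has covariance

$$\frac{\sigma_w^2}{N_{l-1}}\Big(I-\kappa\frac{J}{N_{l-1}}\Big),\qquad \kappa=\frac{k}{1+k}.$$

Here $J$ is the all-ones matrix and $0\le k<\infty$ is the strength of the anti-correlation. We assume $\sigma_b>0$ throughout. The input has law $\nu=\mathcal N(0,I_d)$, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.

**Phases.** Put

$$\chi=\sigma_w^2/2,\qquad \mu=\chi(1-\kappa/\pi).$$

The *ordered phase* is $\chi<1$. The bounded *chaotic phase* is $\mu<1<\chi$, that is, $2<\sigma_w^2<2/(1-\kappa/\pi)$. It is nonempty exactly when $k>0$.

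For standard Gaussians $\xi,\xi'$ with correlation $t$, let

$$f(t)=2\,\mathbb E\,\phi(\xi)\phi(\xi')=\tfrac1\pi\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big),\qquad \psi(t)=\chi\,(1-f(1-t)).$$

The function $\psi$ is increasing and strictly concave on $[0,2]$, with $\psi(0)=0$, $\psi'(0)=\chi$ and $\psi(1)\le\mu$. In the chaotic phase it therefore has a unique positive fixed point $t^*<1$. The limiting squared length of a signal is $q^*=\sigma_b^2/(1-\mu)$, and the limiting correlation is $1-t^*$. We write $v^*=q^*t^*$.

**States.** Let $B$ be the positive square root of $I-\kappa J/N_l$. It fixes the vectors orthogonal to $\mathbf 1$ and multiplies $\mathbf 1$ by $\sqrt{1-\kappa}$. Define the state

$$u^l(x)=\big(\sigma_wN_l^{-1/2}Bs^l(x),\ \sigma_b\big).$$

Then $h^{l+1}=G^{l+1}u^l$, where the $G^l$ are independent matrices with standard Gaussian entries. A hidden layer is an independent copy of the map

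$$\Phi(u)=\big(\sigma_wN^{-1/2}B\phi(Gu),\ \sigma_b\big).$$

Each matrix satisfies $\|G\|\le3\sqrt N$ except with probability $e^{-cN}$ [19]. On this event $\Phi$ is $3\sigma_w$-Lipschitz.

Constants $a,c,C$ depend only on $k,\sigma_w,\sigma_b$ and the stated tolerance, and may change from line to line. We always take $N$ sufficiently large.

## 3 Size of the smallest approximating network

Let $V=\mathbb R^r\times\{0\}\subset\mathbb R^d$. We say that $\tilde F:\mathbb R^d\to\mathbb R^m$ has *at most $M$ pieces per $r$-slice* if two conditions hold:

- $\mathbb R^d$ has a finite partition into convex Borel cells, on each of which $\tilde F$ is affine.
- Every translate of $V$ meets at most $M$ cells.

Continuity is not required.

**Theorem 1.** *Fix parameters in the chaotic phase and $\varepsilon\in(0,1)$. There are $c,C>0$ with the following property. Let $N\ge C$ and $C\log N\le L\le e^{cN}$, and put*

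$$r=\begin{cases}\min(d,\lfloor cN\rfloor)&\text{if } m=N,\\ \min(d,\lfloor cN/\log N\rfloor)&\text{if } m<N.\end{cases}$$

*With probability at least $1-CN^{-1/2}$, every $\tilde F$ with at most $e^{crL}$ pieces per $r$-slice satisfies*

$$\|F-\tilde F\|_\nu^2\ \ge\ (1-\varepsilon)\,mv^*. \tag{1}$$

The right side of Eq. (1) is nearly the error of the best constant, by the following bound (Appendix D).

**Proposition 2.** *In the chaotic phase, $\mathbb E\|F-\int F\,d\nu\|_\nu^2\le(1+o(1))\,mv^*$ as $N,L\to\infty$.*

Apply Theorem 1 to constants and combine it with Proposition 2 and Markov's inequality. This shows that the variance of $F$ is at most $(1+\sqrt\varepsilon)mv^*$ with probability at least $1-\sqrt\varepsilon-o(1)$.

**Corollary 3.** *There is $c'>0$ such that the following holds on the event of Theorem 1. Let $\tilde F$ be a feedforward ReLU network with $U$ hidden neurons in $D$ layers, with arbitrary real weights and skip connections. If $\tilde F$ violates Eq. (1), then*

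$$U\ge c'rL,\qquad\text{and}\qquad U\ge rD\,e^{c'L/D}\ \text{ if } D\le c'L.$$

*Proof.* The inputs with a given activation pattern form a convex set on which $\tilde F$ is affine. Hence $2^U>e^{crL}$.

On an $r$-slice, a layer of $U_l$ neurons divides each existing cell into at most $\sum_{i\le r}\binom{U_l}{i}\le(e(1+U_l/r))^r$ cells. By the arithmetic-geometric mean inequality, $(e(1+U/(rD)))^{rD}>e^{crL}$. For $D\le cL/4$ this gives $U\ge rDe^{cL/(2D)}$. Take $c'=c/4$. ∎

The network $F$ has $NL$ neurons, so for $d=m=N$ the smallest possible size is $\Theta(NL)$. Without chaos, or at excessive depth, the size stops growing (Appendix D).

**Proposition 4.** *Let $k\ge0$. Each of the following holds with probability at least $1-1/N$, on a set of inputs of $\nu$-measure at least $1-1/N$.*

1. *If $\sigma_w^2<2$, then $F$ equals a ReLU network of width $N$ and depth at most $C\log N$.*
2. *If $\sigma_w^2=2$, then $F$ equals a ReLU network of width $N$ and depth at most $CN\log N$.*
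3. *If $L\ge9^N$, then $F$ is constant, for any $\sigma_w$.*

Part 3 shows that the upper limit on the depth in Theorem 1 is optimal up to the constant in the exponent. Table 1 compares the phases.

| Phase | Outputs | Neurons needed |
|---|---|---|
| Ordered, $\sigma_w^2<2$ | any $m\le N$ | $O(N\log N)$ |
| Critical, $\sigma_w^2=2$ | any $m\le N$ | $O(N^2\log N)$ |
| Chaotic | $m=N$ | $\Theta(NL)$ |
| Chaotic | $m=1$ | between $cNL/\log N$ and $NL$ |

*Table 1: Size of the smallest approximating ReLU network for $d=N$, $\sigma_b>0$ and $C\log N\le L\le e^{cN}$. The first two rows refer to exact agreement on most inputs, and the last two to beating Eq. (1).*

## 4 Linear regions and separation of signals

From here until Appendix D, the parameters lie in the chaotic phase. We split the network into its first $L_0$ hidden layers and its last $T=L-L_0$, where $T=O(\log N)$. Let

$$\mathcal U=\{u\in\mathbb R^{N+1}:\ u_{N+1}=\sigma_b,\ \|u\|^2\le2q^*\}.$$

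**The first layers.** Let $\mathcal R(x)$ be the convex set of inputs with the same activation pattern as $x$ in layers $1,\dots,L_0$. The map $u^{L_0}$ is affine on $\mathcal R(x)$. Let $\Lambda$ be its linear part, restricted to $V$. The next proposition says that a typical region is exponentially small along $V$, while its image is large in every subspace. It is proved in Appendix B.

**Proposition 5.** *Let $\gamma=\frac1{20}\log\chi$. There are $a,C,C_1>0$ and $c_1\in(0,1]$ with the following property. Suppose $1\le p\le r\le\min(d,aN)$, $C\log N\le L\le e^{aN}$ and $L/2\le L_0\le L$. Fix $x$ with $\|x\|^2\le9N$. Except with probability $CN^{-2}$:*

*(a) $u^{L_0}(x)\in\mathcal U$.*

*(b) $\|\Lambda z\|\ge e^{\gamma L}\|z\|$ for all $z\in V$.*

*(c) There is a set $Q\subset V$ with $x+Q\subset\mathcal R(x)$ and $\|\Lambda z\|\le C_1$ on $Q$. For every $p$-dimensional subspace $E\subset V$, the set $\Lambda(Q\cap E)$ has at least the volume of a $p$-dimensional ball of radius*

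$$\rho_p=c_1(p/N)^{3/2}N^{-4/p}.$$

**The last layers.** Define the *spread* of $y_1,\dots,y_n\in\mathbb R^m$ as $\min_b\frac1n\sum_j\|y_j-b\|^2$. The last layers give nearly full spread to separated states, simultaneously for all choices within a fixed subspace. This is proved in Appendix C.

**Proposition 6.** *For $\varepsilon\in(0,1)$ there are $a,a_1,n_0,C>0$, with $a_1\le 1$, that have the following property. Fix a subspace $H\subset\mathbb R^{N+1}$ of dimension at most $r+1$, where $r\ge 1$, and fix $\rho\in[N^{-7},1/2]$. Consider one of two families of tuples in $H\cap\mathcal U$ with pairwise distances at least $\rho$:*

*(A) all such $n$-tuples, where $n=n_0$ and $m=N$;*

*(B) all such $n$-term arithmetic progressions, where $n=\lfloor a_1N\rfloor$ and $m$ is arbitrary.*

*Let $T=\lceil C\log(n/\rho)\rceil$ and suppose $rT\le aN$. Apply $T$ independent hidden layers and the output layer. Except with probability $e^{-aN}$, the outputs of every tuple in the family have spread at least $(1-\varepsilon)mv^*$.*

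## 5 Derivation of the lower bound

We now prove Theorem 1. A competitor with few cells must have cells that are long in at least half of the directions of $V$. We intersect such a cell with a linear region of $F$ and sample several points from the intersection. The competitor is almost constant on these points, while $F$ has nearly full spread.

**Choice of parameters.** There are two cases.

- If $r>cN/\log N$, then $m=N$. Use family (A) with $p=\lceil r/2\rceil$ and $\rho=\rho_p/2$. Since $p\ge\log N$, the radius $\rho$ is at least a constant multiple of $(r/N)^{3/2}$. Thus $T\le C\log(N/r)$.
- Otherwise use family (B) with $p=1$ and $\rho=N^{-7}$. Then $T\le C\log N$.

In both cases $rT\le aN$ if $c$ is small, and $T\le L/2$ if the constant $C$ in the theorem is large.

Call $x$ *good* if the conclusions of Proposition 5 hold at $x$, and the conclusion of Proposition 6 holds with tolerance $\varepsilon/2$ for

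$$H_x=\operatorname{span}(u^{L_0}(x),\Lambda V).$$

This subspace is independent of the last layers. So a random input is bad with probability at most $CN^{-2}$, averaged over the network.

We also have $\mathbb E\|\Phi(u)\|^2\le\mu\|u\|^2+\sigma_b^2$, which gives $\mathbb E\|F\|_\nu^2\le Cm$. By Markov's inequality, with probability at least $1-CN^{-1/2}$,

$$\nu(\text{bad inputs})\le N^{-3/2},\qquad \|F\|_\nu^2\le mN. \tag{2}$$

Fix a network satisfying Eq. (2). Fix $\tilde F$ with at most $M\le e^{crL}$ pieces per slice. We may assume $\|F-\tilde F\|^2_\nu\le mv^*$, so that $\|\tilde F\|^2_\nu\le CmN$. All probabilities below refer to the input, and all $o(1)$ terms are uniform in $\tilde F$.

**Cells are long in many directions.** Generate $X\sim\nu$ as follows. Draw the coordinates orthogonal to $V$. Draw a radius $R$ whose square is chi-squared with $r+2$ degrees of freedom. Then draw the $V$-coordinates uniformly from the ball of radius $R$.

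Let $K$ be the intersection of this $r$-dimensional ball with the cell containing $X$. Given the first two draws and the cell, $X$ is uniform on the convex set $K$. Let $\Sigma$ be its covariance on $V$, with eigenvalues $\beta_1^2\ge\dots\ge\beta_r^2$. Let $E$ be spanned by the top $p$ eigenvectors.

With probability $1-o(1)$ we have $N^{-1}\le R\le N$, so the ball has volume at least $N^{-2r}$. There are at most $M$ cells, so with probability $1-o(1)$,

$$\operatorname{vol}K\ge N^{-2r-1}/M.$$

Gaussians maximize entropy at given covariance, so $\operatorname{vol}K\le(2\pi e)^{r/2}\prod_i\beta_i$. Also $\beta_1\le N$ and $r-p+1\ge r/2$, so $\prod_i\beta_i\le N^r\beta_p^{r/2}$ if $\beta_p\le1$. Therefore

$$\beta_p\ge N^{-C}M^{-2/r}\ge e^{-\gamma L/2}, \tag{3}$$

provided $c\le\gamma/8$ and $L/\log N$ is large enough. Put $\delta=\max(C_1,2\sqrt{2q^*})\,e^{-\gamma L}$. Increasing the constant in the lower limit on $L$ if necessary, Eq. (3) gives $N\delta/\beta_p=o(1)$.

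A convex body with centroid $b$ and covariance $\Sigma$ contains $b+\Sigma^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball [20, Theorem 4.1]. By convexity, $x+\delta(\mathbb B\cap E)\subset K$ whenever $x\in b+(1-\delta/\beta_p)(K-b)$. The latter set occupies a fraction at least $1-r\delta/\beta_p$ of $K$. Thus, with probability $1-o(1)$,

$$X+\delta(\mathbb B\cap E)\subset K. \tag{4}$$

Let $A$ be the linear part of $\tilde F$ on $K$. By Markov's inequality, with probability $1-o(1)$,

$$\beta_p^2\,\|A|_E\|^2\le\operatorname{tr}(A\Sigma A^{\mathsf T})\le\mathbb E\big[\|\tilde F(X)\|^2\,\big|\,K\big]\le mN^2.$$

On this event,

$$\delta\,\|A|_E\|=o(\sqrt m). \tag{5}$$

**Sampling inside a linear region.** Let

$$P=K\cap(X+E)\cap\mathcal R(X).$$

By Fubini's theorem, $X$ is conditionally uniform on this $p$-dimensional convex set. The map $u^{L_0}$ is affine on $P$, with linear part $\Lambda$.

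Suppose $X$ is good and Eq. (4) holds. Proposition 5(b,c) gives $Q\subset\delta\mathbb B$, and hence $P\supset X+(Q\cap E)$. So with probability $1-o(1)$, the set $u^{L_0}(P)$ has at least the volume of a $p$-dimensional ball of radius $\rho_p$.

We now choose $X_1,\dots,X_n\in P$.

- In case (A), choose them independently and uniformly. If the volume bound holds, two given states $u^{L_0}(X_i)$ and $u^{L_0}(X_j)$ are within $\rho_p/2$ with conditional probability at most $2^{-p}=o(1)$. The number $n$ is a constant.
- In case (B), $P$ is a segment. Divide it into $n$ equal parts and choose one point in each, at a common uniformly random offset. The states form an arithmetic progression. If the volume bound holds, its step is at least $2\rho_1/n\ge N^{-7}$.

In both cases, a uniformly chosen member of the tuple has law $\nu$. By Eq. (2), all $n\le N$ points are good with probability $1-o(1)$. Their states then lie in $H_{X_1}\cap\mathcal U$. So with probability $1-o(1)$, the states form a tuple of the required family, and $F(X_1),\dots,F(X_n)$ have spread at least $(1-\varepsilon/2)mv^*$.

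On the same event, $\|\Lambda(X_j-X_1)\|\le2\sqrt{2q^*}$. Proposition 5(b) gives $\|X_j-X_1\|\le\delta$, and Eq. (5) gives $\|\tilde F(X_j)-\tilde F(X_1)\|=o(\sqrt m)$. The triangle inequality now yields

$$\|F-\tilde F\|_\nu^2=\mathbb E\,\frac1n\sum_j\|F(X_j)-\tilde F(X_j)\|^2\ge(1-o(1))(1-\varepsilon/2)\,mv^*.$$

This proves Theorem 1. ∎

## 6 Discussion and Conclusion

The chaotic phase of anti-correlated ReLU networks is expressive in the sense of circuit size. Under the assumptions of Theorem 1, with $N$ inputs and outputs, each further layer adds on the order of $N$ neurons that no other ReLU architecture can save. In a teacher-student experiment with such a teacher, a ReLU student below the size in Corollary 3 fails for every training algorithm and every amount of data. The bound also covers other models with convex cells, such as regression trees with linear splits and affine leaves.

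Several questions remain open.

- We do not know whether the logarithm for a single output is necessary, and we have not determined the optimal constant $c$.
- Our bound counts neurons. It does not show that $N^2L$ weights are needed, and it does not separate adjacent depths as Ref. [4] does for an explicit function.
- The proof uses $\sigma_b>0$ and Gaussian rows. It does not cover the zero-bias or asymmetric initializations of Ref. [11], and it makes no claim about training speed.

## A Derivation of the length and distance maps at finite width

We write $g_i$ for the rows of $G$, and $\Pi_S$ for the orthogonal projection onto a subspace $S$.

### A.1 The Jacobian on a subspace

For $u\neq0$ let $\hat u=u/\|u\|$ and

$$\mathcal Dw=\big(\sigma_wN^{-1/2}B\operatorname{diag}(1_{Gu>0})\,Gw,\ 0\big).$$

This is the derivative of $\Phi$ at $u$, and $\Phi(u)=\mathcal Du+(0,\sigma_b)$. Uniform estimates of the following type are standard for Gaussian ReLU layers; see Ref. [21].

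**Lemma A.1.** *For $\eta>0$ there is $a>0$ with the following property. Fix $u\ne 0$ and a subspace $H\ni u$ with $\dim H\le aN$. Except with probability $e^{-aN}$, all $w,w'\in H$ satisfy*

$$\big|\langle\mathcal Dw,\mathcal Dw'\rangle-\chi\langle w,w'\rangle+(\chi-\mu)\langle w,\hat u\rangle\langle w',\hat u\rangle\big|\le\eta\|w\|\|w'\|.$$

*Proof.* For a unit vector $w$, put $Y_i=1_{g_i\cdot u>0}\,g_i\cdot w$. Then

$$\|\mathcal Dw\|^2=\sigma_w^2\Big[\frac1N\sum_i Y_i^2-\kappa\Big(\frac1N\sum_i Y_i\Big)^2\Big].$$

The $Y_i$ are independent and sub-Gaussian, with $\mathbb EY_i^2=1/2$ and $\mathbb EY_i=\langle w,\hat u\rangle/\sqrt{2\pi}$. Bernstein's inequality gives the bound for $w'=w$, with error $\eta/2$, except with probability $4e^{-cN}$. Take a union bound over a $1/4$-net of the unit sphere of $H$ with at most $9^{\dim H}$ points. The norm of a symmetric bilinear form is at most twice the largest absolute value of its quadratic form on this net. ∎

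Taking $w=w'=u$ gives

$$\big|\|\Phi(u)\|^2-\mu\|u\|^2-\sigma_b^2\big|\le\eta\|u\|^2. \tag{6}$$

In particular, a fixed point of $\mathcal U$ is mapped into $\mathcal U$ except with probability $e^{-aN}$.

### A.2 Distance from the span of other signals

The $j$-th *pivot* of $u_1,\dots,u_n$ is $\operatorname{dist}(u_j,\operatorname{span}(u_1,\dots,u_{j-1}))^2$. We show that each pivot grows at least as fast as the mean-field map predicts for two signals. Ref. [22] proved a related recursion for the least eigenvalue of the infinite-width kernel.

**Lemma A.2.** *For $\eta\in(0,1)$ there is $a>0$ with the following property. Fix $u_1,\dots,u_j$ with $j\le aN$. Let $\lambda>0$ be the $j$-th pivot and $q=\|u_j\|^2$. Except with probability $e^{-aN}$, the $j$-th pivot of $\Phi(u_1),\dots,\Phi(u_j)$ is at least $(1-\eta)\,q\,\psi(\lambda/q)$.*

*Proof.* Write $Gu_j=y+\sqrt\lambda\,\xi$. Here $y$ is determined by $Gu_1,\dots,Gu_{j-1}$, and $\xi$ is an independent standard Gaussian vector. Put

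$$Y=\phi(Gu_j),\qquad \bar Y=\mathbb E[Y\mid y],\qquad \zeta=(Y-\bar Y)/\sqrt\lambda.$$

Let $S$ be spanned by $\mathbf 1$, $\bar Y$, and the vectors $\phi(Gu_i)$ with $i<j$. Since $\Pi_{S^\perp}B=\Pi_{S^\perp}$, the new pivot is at least

$$\frac{\sigma_w^2}{N}\|\Pi_{S^\perp}Y\|^2=\frac{\sigma_w^2\lambda}{N}\big(\|\zeta\|^2-\|\Pi_S\zeta\|^2\big).$$

Given $Gu_1,\dots,Gu_{j-1}$, the subspace $S$ is fixed and each $\zeta_i$ is a centered $1$-Lipschitz function of $\xi_i$. So $\zeta$ is conditionally sub-Gaussian with constant one. A net of the unit sphere of $S$ gives $\|\Pi_S\zeta\|^2\le C_0aN$ except with probability $e^{-2aN}$, where $C_0$ is absolute.

Unconditionally, the $\zeta_i$ are independent and identically distributed. We have $\mathbb EY_i^2=q/2$ and $\mathbb E\bar Y_i^2=qf(1-\lambda/q)/2$. Hence

$$\sigma_w^2\,\mathbb E\zeta_i^2=\frac q\lambda\,\psi(\lambda/q)\ge\psi(1)>0.$$

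By Bernstein's inequality, $\|\zeta\|^2\ge(1-\eta/2)N\,\mathbb E\zeta_1^2$ except with probability $e^{-cN}$. Choose $a$ small. ∎

**Lemma A.3.** *For $\varepsilon>0$ there are $a,C>0$ with the following property. Fix $u_1,\dots,u_j\in\mathcal U$ with $j\le aN$. Suppose the $j$-th pivot is at least $\tau\in(0,1/2]$, and let $T\ge C\log(1/\tau)$. After $T$ layers, the $j$-th pivot is at least $(1-\varepsilon)v^*$, except with probability $2Te^{-aN}$.*

*Proof.* Apply Eq. (6) and Lemma A.2 at each layer. After a bounded number of layers, the squared length of the $j$-th state stays above $q_-=\sigma_b^2/(1-\mu+2\eta)$. Until then the pivot loses at most a constant factor, because $q\psi(\lambda/q)\ge\psi(1)\lambda$.

From then on, concavity shows that $t=\min(1,\lambda/q_-)$ satisfies $t_{\rm next}\ge(1-\eta)\psi(t)$. For small $\eta$, this increasing concave map has a positive fixed point $t_\eta$. On $(0,(1-\eta)t_\eta]$ it multiplies $t$ by at least a constant greater than one. So after $C\log(1/\tau)$ layers, $t$ stays above $(1-\eta)t_\eta$. Finally, $q_-(1-\eta)t_\eta\to v^*$ as $\eta\to0$. ∎

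## B Derivation of the bounds on linear regions

We prove Proposition 5. Let $\Lambda_l$ be the derivative of $u^l$ at $x$, restricted to $V$. Then $\Lambda=\Lambda_{L_0}$ and $\|\Lambda_0z\|\ge cN^{-1/2}\|z\|$.

Assume that $\|G^l\|\le3\sqrt N$ at every layer, and that Lemma A.1 holds at every layer for $\operatorname{span}(u^l,\Lambda_lV)$. This fails with probability at most $2Le^{-cN}$, which is negligible if $a$ is small.

### B.1 Expansion

For $0\ne z\in V$, put $w_l=\Lambda_lz$, $q_l=\|u^l\|^2$ and $\omega_l=|\langle w_l,u^l\rangle|/\|w_l\|$. Lemma A.1 gives

$$q_{l+1}\le(\mu+\eta)q_l+\sigma_b^2,$$

$$\frac{\|w_{l+1}\|^2}{\|w_l\|^2}\ge\chi-\eta-(\chi-\mu)\frac{\omega_l^2}{q_l}\ge\mu-\eta,\qquad \omega_{l+1}\le\frac{\mu\omega_l+\eta\sqrt{q_l}}{\sqrt{\mu-\eta}}.$$

For small $\eta$, the recursions for $q_l$ and $\omega_l$ are contracting. Also $\omega_0^2\le q_0\le CN$. So there is $l_0\le C\log N$ such that $q_l\le2q^*$ and $\omega_l\le C'\eta$ for all $l\ge l_0$, where $C'$ does not depend on $\eta$. This proves (a).

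Since $q_l\ge\sigma_b^2$, a small $\eta$ now gives $\|w_{l+1}\|\ge\chi^{1/4}\|w_l\|$ for $l\ge l_0$. The first $l_0$ layers lose at most a factor $N^C$. When $L/\log N$ is large enough, it follows that

$$\|\Lambda_lz\|\le\chi^{-(L_0-l)/8}\|\Lambda z\|\qquad(0\le l\le L_0,\ z\in V). \tag{7}$$

The case $l=0$ gives $\|\Lambda z\|\ge cN^{-1/2}\chi^{L/16}\|z\|$, which implies (b).

### B.2 Volume

Define

$$Q=\{z\in V:\ |g^l_i\cdot\Lambda_{l-1}z|<|h^l_i(x)|\ \text{ for all } i\le N,\ 1\le l\le L_0\}.$$

By induction on $l$, the input $x+z$ has the same activation pattern as $x$ for every $z\in Q$. The constraints at layer $L_0$ give

$$\|\Lambda z\|\le\sigma_wN^{-1/2}\|h^{L_0}(x)\|\le3\sigma_w\sqrt{2q^*}=:C_1.$$

To bound the volume we use Šidák's inequality, as Gluskin did for intersections of slabs [24]. It states that for a centered Gaussian vector $(\xi_i)$, the probability that $|\xi_i|<b_i$ for all $i$ is at least the product of the individual probabilities [23].

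Let $Z$ be a standard Gaussian vector on $E$ for the norm $\|\Lambda\,\cdot\,\|$, and put $s=pN^{-3/2}$. By Eq. (7) and $\|g^l_i\|\le3\sqrt N$, the standard deviation of $g_i^l\cdot\Lambda_{l-1}(sZ)$ is at most

$$s_l=3(p/N)\,\chi^{-(L_0-l)/8}.$$

Let $\Theta(t)=\mathbb P(|\xi|<t)$ for a standard Gaussian $\xi$. Then, for every $E$,

$$\mathbb P_Z(sZ\in Q)\ge\Xi:=\prod_{l,i}\Theta\big(|h_i^l(x)|/s_l\big).$$

The variable $\Xi$ does not depend on $E$, and we bound it under the unconditioned law of the network. Given the earlier layers, the $h^l_i(x)$ are independent Gaussians with density at most $1/\sigma_b$. Since $\int_0^\infty(\Theta(t)^{-1/2}-1)\,dt<\infty$,

$$\mathbb E\,\Xi^{-1/2}\le\prod_l(1+Cs_l)^N\le e^{Cp}.$$

Hence $\Xi\ge N^{-4}e^{-2Cp}$ except with probability $N^{-2}$.

The density of $s\Lambda Z$ is at most $(2\pi s^2)^{-p/2}$. Therefore

$$\operatorname{vol}_p\Lambda(Q\cap E)\ge(2\pi s^2)^{p/2}N^{-4}e^{-2Cp}.$$

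A $p$-dimensional ball of radius $\rho$ has volume at most $(2\pi e/p)^{p/2}\rho^p$. This proves (c), with $\rho_p=c_1s\sqrt p\,N^{-4/p}$. ∎

## C Derivation of the bound on the spread

Lemma A.3 amplifies pivots that are already positive. An arithmetic progression has at most two of these, so we first show that one layer creates many more.

### C.1 Creation of pivots

**Lemma C.1.** *For $\varepsilon\in(0,1/8)$ there are $a,n_0>0$ with the following property. Let $n_0\le n\le aN$. Fix $u_1,\dots,u_n\in\mathcal U$ with $\operatorname{dist}(u_i,\mathbb Ru_j)^2\ge v^*/2$ for all $i\ne j$. Except with probability $2e^{-aN}$, the points $\Phi(u_j)$ can be ordered so that at least $(1-2\varepsilon)n$ pivots are at least $n^{-8}$.*

*Proof.* For a standard Gaussian vector $g$, let $Y(g)=(\phi(g\cdot u_j))_{j\le n}\in\mathbb R^n$.

*Step 1: one neuron.* We claim that there are constants $p_0,c_2>0$ such that every subspace $\mathcal A\subset\mathbb R^n$ with $\dim\mathcal A\ge\varepsilon n$ satisfies

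$$\mathbb P\big(\|\Pi_{\mathcal A}Y(g)\|\ge c_2/n\big)\ge p_0. \tag{8}$$

Let $g'$ be an independent copy of $g$, and put $g_t=g\cos t+g'\sin t$. Each $g_t$ is standard Gaussian. Write $g_t\cdot u_j=\alpha_j\sin(t-\theta_j)$ with $\alpha_j>0$. Let $s=c_3/n$, where $c_3$ is a small constant. Call $j$ *isolated* if $\alpha_j\ge\sigma_b/2$ and no function $t\mapsto g_t\cdot u_i$ with $i\neq j$ vanishes within $2s$ of $\theta_j$.

Such a zero occurs only if the planar vectors $(g\cdot u_i,g'\cdot u_i)$ and $(g\cdot u_j,g'\cdot u_j)$ span lines at an angle of at most $2s$. Condition on the second vector. The component of the first perpendicular to it is a centered Gaussian of variance at least $v^*/2$. It is independent of the parallel component, whose absolute value has bounded unconditional mean. So the event has probability at most $Cs$.

Also $\mathbb P(\alpha_j<\sigma_b/2)\le1-e^{-1/8}<1/8$. Thus, for small $c_3$, each $j$ is isolated with probability at least $1/2$.

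A sinusoid $y$ of unit frequency satisfies $y(t+s)+y(t-s)=2\cos(s)\,y(t)$. So if $j$ is isolated and $|t-\theta_j|\le s/2$, then

$$Y(g_{t+s})+Y(g_{t-s})-2\cos(s)\,Y(g_t)=\alpha_j\sin(s-|t-\theta_j|)\,e_j,$$

where $e_j$ is the $j$-th coordinate vector.

Since $\sum_j\|\Pi_{\mathcal A}e_j\|^2\ge\varepsilon n$, at least $\varepsilon n/2$ indices have $\|\Pi_{\mathcal A}e_j\|^2\ge\varepsilon/2$. Suppose such an index is isolated. Then throughout an interval of $t$ of length $s$, one of $Y(g_{t+s})$, $Y(g_{t-s})$, $Y(g_t)$ has projection onto $\mathcal A$ of norm at least $c_2/n$.

These intervals are disjoint, and their expected total length is at least $c_3\varepsilon/4$. Integrating over $t\in[0,2\pi)$ proves Eq. (8) with $p_0=c_3\varepsilon/(24\pi)$.

*Step 2: all neurons.* Let $\tau=n^{-7}$ and

$$S_i=\sum_{i'\le i}Y(g_{i'})Y(g_{i'})^{\mathsf T}.$$

Let $\mathcal A_i$ be spanned by the eigenvectors of $S_i$ with eigenvalue at most $\tau N$. Its dimension is nonincreasing in $i$.

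Call neuron $i$ a *success* if $\dim\mathcal A_{i-1}<\varepsilon n$ or $\|\Pi_{\mathcal A_{i-1}}Y(g_i)\|\ge c_2/n$. By Eq. (8), each neuron is a success with conditional probability at least $p_0$. So there are at least $p_0N/2$ successes, except with probability $e^{-p_0N/8}$. Assume this, and assume $\|G\|\le3\sqrt N$.

Suppose that $\dim\mathcal A_N\ge\varepsilon n$. Neuron $i$ multiplies $\det(I+S_{i-1}/(\tau N))$ by

$$1+Y(g_i)^{\mathsf T}(\tau NI+S_{i-1})^{-1}Y(g_i)\ge1.$$

For a success, this factor is at least $1+c_2^2n^5/(2N)$. On the other hand, $\operatorname{tr}S_N\le18q^*nN$. Therefore

$$\frac{p_0N}{2}\log\Big(1+\frac{c_2^2n^5}{2N}\Big)\le n\log(1+18q^*n^7).$$

The left side increases with $N$. For $N\ge4n/p_0$ it is at least $2n\log(1+p_0c_2^2n^4/8)$, which is a contradiction for large $n$. So more than $(1-\varepsilon)n$ eigenvalues of $S_N/N$ exceed $n^{-7}$.

*Step 3: pivots.* The Gram matrix of the $\Phi(u_j)$ dominates $\sigma_w^2S_N/N$ minus a matrix of rank one. Since $\sigma_w^2>1$, it has at least $(1-2\varepsilon)n$ eigenvalues above $n^{-7}$.

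Order the points greedily, always taking the one farthest from the span of those already taken. The sum of the squared distances of all the points from any $(j-1)$-dimensional subspace is at least the $j$-th largest eigenvalue. So the $j$-th pivot is at least that eigenvalue divided by $n$. ∎

### C.2 A fixed tuple

**Lemma C.2.** *For $\varepsilon\in(0,1/8)$ there are $a,n_0,C>0$ with the following property. Let $n_0\le n\le aN$. Fix $u_1,\dots,u_n\in\mathcal U$ with pairwise distances at least $\rho\in(0,1/2]$. After $T\ge C\log(n/\rho)$ hidden layers and the output layer, the spread is at least $(1-5\varepsilon)mv^*$, except with probability $CTn^2e^{-aN}+e^{-amn}$.*

*Proof.* By Eq. (6), we may assume that all states remain in $\mathcal U$. For $i\ne j$ and real $t$,

$$\|u_i-tu_j\|\ge\max\big(\sigma_b|1-t|,\ \rho-|1-t|\sqrt{2q^*}\big)\ge c\rho.$$

Apply Lemma A.3 to each ordered pair. After $C\log(1/\rho)$ layers, the hypothesis of Lemma C.1 holds.

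Apply that lemma to the next layer and fix the resulting order. Then apply Lemma A.3 to each pivot that is at least $n^{-8}$, using the remaining layers. In the final states, at least $(1-2\varepsilon)n$ pivots are at least $\lambda=(1-\varepsilon)v^*$.

Let $\Gamma$ be the Gram matrix of the final states, and put $s=\varepsilon/\lambda$. The $j$-th pivot of a Gram matrix is the minimum of its quadratic form over vectors $b$ with $b_j=1$ and $b_i=0$ for $i>j$. So the pivots of $I+s\Gamma$ are at least $1+s\lambda_j$, where $\lambda_j$ are the pivots of $\Gamma$. Their product is the determinant, so

$$\det(I+s\Gamma)\ge(1+\varepsilon)^{(1-2\varepsilon)n}.$$

Let $\Pi=\Pi_{\mathbf 1^\perp}$. By eigenvalue interlacing and $\|\Gamma\|\le2q^*n$,

$$\det(I+s\Pi\Gamma\Pi)\ge\frac{\det(I+s\Gamma)}{1+2sq^*n}.$$

Let $Z$ be $n$ times the spread. It is a sum of $m$ independent copies of $\|\Pi\xi\|^2$, where $\xi\sim\mathcal N(0,\Gamma)$. Hence $\mathbb Ee^{-sZ/2}=\det(I+s\Pi\Gamma\Pi)^{-m/2}$. Markov's inequality gives

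$$\mathbb P\big(Z\le(1-4\varepsilon)mn\lambda\big)\le\exp\Big(\frac m2\Big[\varepsilon(1-4\varepsilon)n-(1-2\varepsilon)n\log(1+\varepsilon)+\log(1+Cn)\Big]\Big).$$

For large $n$, the expression in square brackets is at most $-\varepsilon^2n$. ∎

### C.3 All tuples in a subspace

We prove Proposition 6. Use Lemma C.2 with tolerance $\varepsilon/10$, and take $a_1\le1$ to be at most its constant $a$. In both families $mn\ge cN$ and $T\le C\log N$. So a fixed tuple has spread at least $(1-\varepsilon/2)mv^*$, except with probability $e^{-c_4N}$.

Assume that the $T+1$ matrices have norm at most $3\sqrt N$. Moving each initial state by at most $\eta$ then changes the square root of the spread by at most $3\sqrt N(3\sigma_w)^T\eta$. Choose $\eta$ so that this equals $\varepsilon\sqrt{mv^*}/4$. Then

$$\log(1/\eta)\le C\big(T+\log(N/m)\big)\le CT,$$

because $m=N$ in family (A) and $T\ge c\log N$ in family (B).

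A tuple in family (A) is specified by $n_0$ points in a bounded subset of $H$. A tuple in family (B) is specified by its two endpoints. So each family contains an $\eta$-net, for the maximum distance between corresponding states, with at most $e^{CrT}$ elements.

If $rT\le aN$ and $a$ is small, a union bound shows that all elements of the net have spread at least $(1-\varepsilon/2)mv^*$, except with probability $e^{-c_4N/2}$. Since $\sqrt{1-\varepsilon/2}-\varepsilon/4\ge\sqrt{1-\varepsilon}$, the conclusion extends to the whole family. ∎

## D Derivation of the upper bounds

### D.1 Variance in the chaotic phase

We prove Proposition 2. Let $X,X'\sim\nu$ be independent. Let $q_l,q_l'$ be the squared lengths of their states, and put $\Delta_l=\|u^l(X)-u^l(X')\|^2$. The expected variance of $F$ equals $\frac m2\mathbb E\Delta_L$.

We have $\mathbb Eq_l\le C$. The formula in the proof of Lemma A.1 gives $\mathbb E|q_{l+1}-\mu q_l-\sigma_b^2|\le CN^{-1/2}$. Hence

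$$\mathbb E|q_l-q^*|\le C\mu^l+CN^{-1/2}.$$

Let $\theta$ be the angle between the two states at layer $l$. Since $\|B\|\le1$,

$$\mathbb E[\Delta_{l+1}\mid u^l(X),u^l(X')]\le\chi\big(\sqrt{q_l}-\sqrt{q_l'}\big)^2+2\sqrt{q_lq_l'}\,\psi(1-\cos\theta),$$

while

$$\Delta_l=\big(\sqrt{q_l}-\sqrt{q'_l}\big)^2+2\sqrt{q_lq_l'}\,(1-\cos\theta).$$

Extend $\psi$ by a constant beyond $2$, so that it is bounded, Lipschitz and concave. Replacing $q_l$ and $q_l'$ by $q^*$ in these two formulas costs at most $C(|q_l-q^*|+|q_l'-q^*|)$. By Jensen's inequality, $t_l=\mathbb E\Delta_l/(2q^*)$ therefore satisfies

$$t_{l+1}\le\psi(t_l)+C\mu^l+CN^{-1/2}\le t^*+\psi'(t^*)(t_l-t^*)+C\mu^l+CN^{-1/2}.$$

Since $0\le\psi'(t^*)<1$, we get $t_L\le t^*+o(1)$. ∎

### D.2 Collapse of the network

We prove Proposition 4. Now let $\Delta_l=\|u^l(X)-u^l(0)\|^2$, so that $\mathbb E\Delta_0\le\sigma_w^2$.

Condition on the two states $u\neq u'$ at layer $l$. Put

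$$Y_i=\frac{2\,(\phi(g_i\cdot u)-\phi(g_i\cdot u'))^2}{\Delta_l},\qquad \bar Y=\frac1N\sum_iY_i.$$

Then $\Delta_{l+1}\le\chi\Delta_l\bar Y$. The inequality $(\phi(s)-\phi(t))^2+(\phi(-s)-\phi(-t))^2\le(s-t)^2$ and the symmetry of $g_i$ give $\mathbb EY_i\le1$. Thus $\mathbb E\sqrt{\Delta_l}\le\sigma_w\theta^l$ with $\theta=\sqrt\chi$.

For $\chi=1$ we can take $\theta=1-c/N$. Indeed, $Y_i\le2\xi_i^2$ for a standard Gaussian $\xi_i$, so $\mathbb E|Y_i-1|\ge c$. Symmetrization and Khintchine's inequality then give $\mathbb E|\bar Y-1|\ge c/\sqrt N$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{\bar Y}\le1-\tfrac12\,\mathbb E\big(\sqrt{\bar Y}-1\big)^2\le1-\tfrac18\big(\mathbb E|\bar Y-1|\big)^2\le1-c/N.$$

A neuron in layer $l+1$ has different signs on the two inputs with conditional probability equal to the angle between the states divided by $\pi$. Both states have norm at least $\sigma_b$, so this is at most $\sqrt{\Delta_l}/(2\sigma_b)$.

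The expected number of disagreements after layer $l_1$ is therefore at most $CN\theta^{l_1}/(1-\theta)$. This is below $N^{-2}$ for $l_1=\lceil C\log N\rceil$ when $\chi<1$, and for $l_1=\lceil CN\log N\rceil$ when $\chi=1$. Freeze all later neurons in the on or off positions they take at the input $0$. Those layers become a single affine map, and Markov's inequality proves parts 1 and 2.

For part 3, consider two consecutive layers. With probability $2^{-N}$, the first switches off every neuron on the input $0$. Its state is then $(0,\sigma_b)$, which makes an acute angle with the other state. So the second layer switches off every neuron on both inputs with conditional probability at least $4^{-N}$. The two states agree from then on. Hence

$$\mathbb P\big(F(X)\ne F(0)\big)\le(1-8^{-N})^{\lfloor L/2\rfloor}\le N^{-2}$$

for $L\ge9^N$, and Markov's inequality completes the proof. ∎
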